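# Noise as Hesitation: Quantile Adaptive Search and the Complexity of Quasiconvex Optimization with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive random search is efficient when it can sample from improving level sets, but with noise it must locate those sets by estimation. We study the cost of doing so for bounded quasiconvex functions on a convex body in $\mathbb R^n$, observed with independent normal noise of known constant variance. No continuity or growth condition is assumed. From the distribution of objective values we define a bettering probability, and we let $I$ be the corresponding iteration count of Hesitant Adaptive Search. The following bounds hold up to logarithmic factors and a constant-factor change in the target quantile. Every algorithm needs order $I$ evaluations on some function with the given distribution. Two algorithms that do not know the distribution use $32^nI$ and $n^4I^2$ evaluations, respectively. The square is sharp: any smaller power of $I$ requires a factor exponential in $n$. Under a volume ratio condition of Linz and Zabinsky with known parameters, a variant of the second algorithm is optimal up to $n^4$ and logarithmic factors.

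## 1 Introduction

The finite-time theory of adaptive random search describes performance through the distribution of objective values at a random point. Pure Adaptive Search reaches the best fraction $\delta$ of the domain in about $\ln(1/\delta)$ iterations [25]. Hesitant Adaptive Search (HAS) improves only with some bettering probability, and its expected iteration count is an explicit integral [4].

Linz and Zabinsky [17] asked how this theory changes when objective values must be estimated. They bounded the number of evaluations in terms of a ratio of level set volumes, and introduced Quantile Adaptive Search with Estimation. Their algorithms are frameworks for analysis: the sampling distributions are taken as given, and the incumbent is updated with exact function values. This leaves open what noise costs an algorithm that must build its own sampling distributions.

We answer this question for quasiconvex functions, whose level sets are convex, under normal noise of known constant variance. Without noise, convex level sets can be sampled by random walks [3]. With noise, bounds polynomial in dimension are known for convex objectives [1, 2, 7, 16]; see [20] for recent lower bounds. These results use convexity of the function values. A quasiconvex function can have jumps, plateaus and arbitrarily gentle slopes. Work on noisy quasiconvex problems has treated one dimension [6, 24], or has assumed access to stochastic gradients [9]. Level set volumes also govern the rates in [23], which require smoothness. We know of no earlier characterization for general quasiconvex functions in several dimensions.

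The main result is that noise acts as hesitation, with the bettering probability defined in (2) below. Let $I(\delta)$ be the resulting HAS integral. Let $N^*(\delta)$ be the worst-case number of evaluations needed to get below the $\delta$-quantile, over quasiconvex functions with a given distribution of values. Theorems 1, 2 and 4 show that for every bounded distribution and every $\delta\le2^{-9}$,

$$c\,I(2^9\delta)\;\le\;N^*(\delta)\;\le\;\widetilde O\Big(\min\big\{32^n\,I(2^{-11}\delta),\;\;n^4\,I(2^{-11}\delta)^2\big\}\Big),$$

where $\widetilde O$ hides powers of the logarithm of its argument. Theorem 5 shows that any power of $I$ below two requires a factor exponential in $n$. Corollary 6 specializes the analysis to the volume ratio condition of [17].

## 2 Preliminaries

We study the problem

$$\min_{x\in S}f(x),\tag{P}$$

where $S\subset\mathbb R^n$ is a known convex body. Write $\nu$ for volume, $\zeta$ for the uniform distribution on $S$, and $y_*$ and $y^*$ for the infimum and supremum of $f$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

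**Assumption 1.**

(i) The function $f$ is bounded and Borel measurable, and every level set $L_y=\{x\in S:f(x)\le y\}$ is convex.

(ii) An evaluation at $x\in S$ returns $f(x)+\sigma\chi$, where $\chi$ is a fresh standard normal variable and $\sigma>0$ is known.

The range distribution is $p(y)=\zeta(L_y)$, and its quantile function is $y_s=\min\{y:p(y)\ge s\}$ for $0<s\le1$. As in [17], the target is a quantile level set

$$S_\delta=\{x\in S:f(x)<y_\delta\}.$$

We have $\zeta(S_s)\le s\le p(y_s)$, and $p(y)<\delta$ implies $L_y\subset S_\delta$.

For a given $S$ and quantile function, $N^*(\delta)$ is the least budget $B$ with the following property. Some randomized algorithm, using at most $B$ evaluations, returns a point of $S_\delta$ with probability at least $2/3$ for every $f$ that satisfies Assumption 1 and has this quantile function. The algorithm may know the quantile function.

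We recall the result on HAS. At a point of quantile $s$, HAS moves to a uniform point of the improving level set with probability $b(s)$, and otherwise stays. If $p$ is continuous, the expected number of iterations to reach $S_\delta$ is $1+I(\delta)$ [4], where

$$I(\delta)=\int_\delta^1\frac{ds}{s\,b(s)}.\tag{1}$$

In the rest of the paper, $I(\delta)$ denotes this integral, possibly infinite, with

$$b(s)=\frac1s\int_0^s\min\Big\{1,\frac{(y_s-y_u)^2}{\sigma^2}\Big\}\,du.\tag{2}$$

We use (1) and (2) whether or not $p$ is continuous. An improvement larger than $\sigma$ counts fully. An improvement of size $\Delta<\sigma$ is discounted by the $\sigma^2/\Delta^2$ replications needed to detect it. For continuous $p$, the function $b$ tends to one as $\sigma\to0$, which is the case of Pure Adaptive Search.

## 3 Quantile Adaptive Search with Convex Hulls (QAS-H)

The analysis in [17] requires the level sets at the two ends of a confidence interval to have comparable volumes. Our algorithms search the data for a threshold with this property. A gap between the $k$th and $2k$th smallest estimates certifies it.

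The inputs are $S$, $\sigma$ and a budget $B$. Neither $\delta$ nor the quantile function is needed. For sufficiently large constants, put

$$\ell=C\ln(2nB),\qquad m=\lceil C4^n\ell\rceil.$$

The algorithm maintains a sampling distribution $\pi$ and a lower estimate $\rho$ of the probability that $\pi$ gives to the current level set.

**Quantile Adaptive Search with Convex Hulls (QAS-H)**

- **Step 0:** Set $P=S$, $\pi=\zeta$ and $\rho=1$. Choose any incumbent in $S$.
- **Step 1:** Go through the pairs $(M,R)$ of powers of two with $M\ge8m/\rho$, in nondecreasing order of $MR$. For each pair, draw a fresh batch of $M$ points from $\pi$ and evaluate each point $R$ times. Sort the sample means as $\hat y_{(1)}\le\dots\le\hat y_{(M)}$, and put $w=\sigma\sqrt{2\ell/R}$. The batch *succeeds* if some $k\in\{m,2m,4m,\dots\}$ satisfies
$$k\le\rho M/8\qquad\text{and}\qquad\hat y_{(2k)}-\hat y_{(k)}>4w.$$
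At the first success, choose such a $k$, set $t=\hat y_{(k)}+2w$, and make the point with the smallest sample mean the incumbent.
- **Step 2:** Let $E$ be the set of points of this batch with sample mean at most $t$. Put
$$P'=S\cap\operatorname{conv}\{2x-x':x,x'\in E\},\qquad\rho'=\frac{k\,\nu(P)}{2M\,\nu(P')}.$$
Replace $(P,\rho)$ by $(P',\rho')$, and let $\pi$ be uniform on $P'$.
- **Step 3:** Return to Step 1.

The algorithm stops and returns its incumbent as soon as the budget is spent, or if Step 2 is undefined. One pass through Steps 1 and 2 is a *stage*. Trying every split between points and replications follows Hyperband [15]. Enlarging a region fitted to the best points is familiar from nested sampling [19].

**Theorem 1.** *Let Assumption 1 hold and let $0<\delta\le1$. If*

$$B\ge C\,32^n\,\ell^6\,I(2^{-11}\delta),$$

*then QAS-H returns a point of $S_\delta$ with probability at least $0.9$.*

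**Proof:** See Appendix A.2.

The same integral bounds all algorithms from below, separately for each range distribution.

**Theorem 2.** *For every convex body $S$, every bounded quantile function and every $0<\delta\le2^{-9}$,*

$$N^*(\delta)\ge c\,I(2^9\delta).$$

**Proof:** See Appendix A.4.

In fixed dimension, the HAS integral therefore gives the complexity of (P), up to logarithmic factors and a constant-factor change in $\delta$. One consequence is that polynomial volume growth gives the rate $\epsilon^{-2}$ without any smoothness.

**Corollary 3.** *Let Assumption 1 hold. Suppose that $c_1t^\theta\le p(y_*+t)\le c_2t^\theta$ for $0<t\le y^*-y_*$, where $c_1,c_2,\theta>0$. For $0<\epsilon\le y^*-y_*$, QAS-H returns a point with $f<y_*+\epsilon$ with probability at least $0.9$, given a budget of $\widetilde O\big(\ln(2+1/\epsilon)+\sigma^2/\epsilon^2\big)$. The constant depends on $n,\theta,c_1,c_2$.*

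**Proof:** We have $(s/c_2)^{1/\theta}\le y_s-y_*\le(s/c_1)^{1/\theta}$. With $q=2^{-\theta}c_1/c_2$, this gives $y_s-y_{qs}\ge\frac12(s/c_2)^{1/\theta}$. Hence $1/b(s)\le q^{-1}\big(1+4\sigma^2(c_2/s)^{2/\theta}\big)$. Integrate, and apply Theorem 1 with $\delta=c_1\epsilon^\theta$. ∎

## 4 Quantile Adaptive Search with a Random Walk (QAS-W)

An enlarged hull can be exponentially larger than the level set inside it. To avoid this loss, we sample by a random walk that uses noisy evaluations as its membership test. The walk is the proximal sampler [5, 14], implemented by rejection as in [13].

For suitable constants, put

$$m=\lceil Cn\ell^3\rceil,\qquad h=\frac{c}{n^2\ell},\qquad T=\lceil Cn^3\ell^3\rceil.$$

**Quantile Adaptive Search with a Random Walk (QAS-W)**

- **Steps 0, 1 and 3:** As in QAS-H, with the new value of $m$.
- **Step 2:** Keep $t$ and $R$ from the successful batch. A point *passes the test* if it lies in $S$ and the mean of $R$ fresh evaluations is at most $t$. Draw from the current sampler until $2m+1$ points $X_1,\dots,X_{2m+1}$ have passed. Put
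$$\Sigma=\frac1m\sum_{i=1}^m(X_{2i}-X_{2i-1})(X_{2i}-X_{2i-1})^{\mathsf T},\qquad\rho=\frac18.$$
Start a walk at $X_{2m+1}$. To make one move from $X$, draw $Z\sim N(X,h\Sigma)$, then draw points from $N(Z,h\Sigma)$ until one passes, and move there. Each call to the new sampler makes $T$ further moves and returns the position.

All evaluations made by the walk count toward the budget.

**Theorem 4.** *Let Assumption 1 hold and let $0<\delta\le1$. If*

$$B\ge C\,n^4\,\ell^{14}\,I(2^{-11}\delta)^2,$$

*then QAS-W returns a point of $S_\delta$ with probability at least $0.9$.*

**Proof:** See Appendix B.2.

The square arises because two costs multiply. One threshold may need many replications, and the next may need many points, each of which is generated by testing against the first threshold. The next theorem shows that no algorithm can avoid this product in high dimension.

**Theorem 5.** *For every $1\le\gamma<2$ there is a constant $c_\gamma>0$ with the following property. For infinitely many $n$, with $S$ a cube in $\mathbb R^n$, there are a bounded quantile function and a $\delta\in(0,1]$ such that*

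$$I(2^{-11}\delta)\le e^{n/c_\gamma}\qquad\text{and}\qquad N^*(\delta)\ge e^{c_\gamma n}\,I(2^{-11}\delta)^\gamma.$$

**Proof:** See Appendix B.3.

Since $\ln I=O(n)$ in these examples, logarithmic factors cannot absorb $e^{c_\gamma n}$. So Theorem 1 needs an exponential factor, and the power two in Theorem 4 is optimal.

In the examples, a gentle slope leads down to a plateau, and a hidden protrusion of the plateau contains a deep well. For a large number $\Lambda$, testing whether a point is on the plateau costs about $\Lambda$ evaluations, and only one test in $\Lambda$ meets the protrusion. Looking for the well directly is cheap, but succeeds only once in $\Lambda^2$ attempts.

We now turn to the condition $\nu(\{f<z\})>q\,\nu(\{f<z+\kappa\})$ of [17]. If the minimizers have volume zero, it cannot hold for all $z>y_*$ with a fixed $\kappa>0$. Imposed for $z\ge y_{2^{-11}q\delta}$, it implies the following assumption, by taking $z=y_{qs}$.

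**Assumption 2.** There are known $0<q<1$ and $\kappa>0$ such that $y_s-y_{qs}\ge\kappa$ for $2^{-11}\delta\le s\le1$.

**Corollary 6.** *Let Assumptions 1 and 2 hold. Run QAS-W with the single value $R=\lceil100\ell^3\sigma^2/\kappa^2\rceil$ in Step 1. It returns a point of $S_\delta$ with probability at least $0.9$ if*

$$B\ge C\,n^4\ell^9\,\frac{\ln(2/\delta)}{q}\Big(1+\frac{\sigma^2}{\kappa^2}\Big).$$

*Conversely, let $q\le1/2$ and $\delta\le2^{-18}q^2$. Any algorithm that succeeds with probability $2/3$ on all problems satisfying both assumptions needs*

$$B\ge c\,\frac{\ln(1/\delta)}{q\ln(1/q)}\Big(1+\frac{\sigma^2}{\kappa^2}\Big).$$

**Proof:** See Appendix B.4.

If $f$ has Lipschitz constant $\mathcal L$ and $\epsilon\le\mathcal L\operatorname{diam}S$, then $\delta=(\epsilon/(\mathcal L\operatorname{diam}S))^n$ yields an $\epsilon$-optimal point. The upper bound is then polynomial in $n$ and in $\ln(\mathcal L\operatorname{diam}S/\epsilon)$, with no level set sampler assumed.

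## 5 Discussion and Conclusion

For quasiconvex objectives with normal noise, the cost of estimation is governed by the HAS integral with bettering probability (2). Up to logarithmic factors and a constant-factor change in the quantile, the integral is the complexity in fixed dimension. If only factors polynomial in dimension are allowed, its square suffices and no smaller power does.

The proofs also address the balance between points and replications raised in [17]. At quantile $s$, a batch of about $s/u$ points with about $1+\sigma^2/(y_s-y_u)^2$ replications each makes progress, apart from dimensional and logarithmic factors. The best $u$ depends on the range distribution. This favors few replications when rare points are much better, and many replications when common points are slightly better.

We do not claim that the base $32$ or the factor $n^4$ is optimal. For convex objectives, specialized methods such as [7] have better dependence on dimension. The exact power of $n$ in Corollary 6 remains open, as does the case of noise whose variance depends on the point.

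## Appendix A: Proofs for Section 3

### A.1 Two Lemmas on a Single Stage

This subsection applies to both algorithms. The error of a sample mean exceeds its value of $w$ in magnitude with probability at most $2e^{-\ell}$. We therefore analyze the process in which every such error is clipped to $[-w,w]$. It agrees with the true process except with probability $2Be^{-\ell}$. Only batches with $M\le B$ can be completed, so we consider only these.

Let $\mathcal G$ be the family of all sets $\{f\le y\}$ and $\{f<y\}$. It is totally ordered by inclusion. Write $\#G$ for the number of batch points in $G$.

**Lemma 1.** *For $M\le B$ independent points from $\pi$, the following holds for all $G\in\mathcal G$ with probability at least $1-e^{-\ell}$. If $M\pi(G)\ge m/2$, then $M\pi(G)/2<\#G<2M\pi(G)$. Otherwise $\#G<m$.*

**Proof:** Group the sets according to which of the intervals $[0,m/2)$ and $[(5/4)^im/2,(5/4)^{i+1}m/2)$, $i\ge0$, contains $M\pi(G)$. There are $O(\ell)$ groups. For the union or intersection $G'$ of a group, $M\pi(G')$ lies in the closure of that group's interval. Chernoff's inequality gives

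$$|\#G'-M\pi(G')|\le\tfrac14\max\{M\pi(G'),m/2\}$$

except with probability $2e^{-cm}$. Every set lies between the intersection and the union of its group. A union bound and $m\ge C\ell$ complete the proof. ∎

Call a stage *valid with level set $K\in\mathcal G$* if $\pi$ has constant density on $K$ and

$$\rho\le\pi(K)\le8\rho.\tag{3}$$

The first stage is valid with $K=S$. Define

$$I_K=\int_{\zeta(K)/256}^{\zeta(K)/128}\frac{ds}{s\,b(s)}.$$

**Lemma 2.** *Consider a valid stage in which every batch satisfies the conclusion of Lemma 1.*

*(i) After a success, put $K^-=L_{t-w}$ and $K^+=L_{t+w}$. Then $K^+\subset K$, the incumbent lies in $K^+$, and*

$$\frac{k}{2M}\le\pi(K^-)\le\pi(K^+)\le\frac{4k}{M},\qquad\zeta(K^+)\le\min\Big\{8\zeta(K^-),\frac{\zeta(K)}2\Big\}.\tag{4}$$

*(ii) Let $u<s\le\zeta(K)/128$ and $\Delta=y_s-y_u>0$. A batch succeeds if $M\ge2m\zeta(K)/(\rho u)$ and $R>72\ell^3\sigma^2/\Delta^2$.*

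*(iii) Put $W=Cm\ell^4I_K/\rho$. If $W\le B$, then Step 1 needs only batches with $MR\le W$. Together these contain $O(W)$ points, and evaluating them costs $O(\ell W)$.*

**Proof:** (i) The $k$ points with the smallest sample means lie in $K^-$. Every batch point in $K^+$ has sample mean at most $t+2w<\hat y_{(2k)}$. Thus $\#K^-\ge k$ and $\#K^+<2k$, and Lemma 1 gives the first part of (4). In particular $\pi(K^+)\le\rho/2\le\pi(K)/2$. The sets are nested, so $K^+\subset K$. Since the density is constant on $K$, the second part of (4) follows.

(ii) We have $L_{y_u}\subset S_s$, and $S_s\subset K$ because $\zeta(S_s)<\zeta(K)$. By (3), $M\pi(L_{y_u})\ge2m$. Lemma 1 then gives $\hat y_{(m)}\le y_u+w$.

Also $\pi(S_s)\le\rho/16$, so $\#S_s<\rho M/8$. The largest admissible $k$, say $k^*$, has $2k^*>\rho M/8$. Hence $\hat y_{(2k^*)}\ge y_s-w$.

The gaps $\hat y_{(2k)}-\hat y_{(k)}$ over admissible $k$ therefore sum to at least $\Delta-2w$. There are at most $\ell$ of them, and $\Delta>6\ell w$. One of them exceeds $4w$.

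(iii) Choose $s\in[\zeta(K)/256,\zeta(K)/128]$ with $1/b(s)\le2I_K$. Write $b=b(s)$, and let $\varphi(u)\le1$ be the integrand in (2). Then $\int_{sb/2}^s\varphi(u)\,du\ge sb/2$. Averaging $u\varphi(u)$ against $du/u$ gives some $u<s$ with

$$u\varphi(u)\ge\frac{sb}{2\ln(2/b)}\ge\frac{sb}{2\ell},$$

where the last step uses $I_K\le B$. In (ii) we may take powers of two $M=O(ms/(\rho u))$ and $R=O(\ell^3/\varphi(u))$. Their product is at most $W$. The totals follow by summing geometric series. ∎

Suppose that successive stages are valid with level sets $K_0=S,K_1,\dots$, where $K_{j+1}$ is the set $K^-$ of stage $j$. Once $\zeta(K_{j+1})<\delta/8$, (4) gives $K^+\subset S_\delta$. The incumbent of stage $j$, and every later incumbent, then lies in $S_\delta$.

It therefore suffices to complete the stages with $\zeta(K_j)\ge\delta/8$. We call these the *required* stages. The measures $\zeta(K_j)$ at least halve at each stage, so the intervals defining $I_{K_j}$ do not overlap, and

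$$\sum_{j\text{ required}}I_{K_j}\le I(2^{-11}\delta).\tag{5}$$

### A.2 Proof of Theorem 1

Intersections of a member of $\mathcal G$ with a halfspace form a class of VC dimension $O(n)$. For such a class, $C\eta^{-1}(n\ln(2/\eta)+\ell)$ independent points meet every member of probability at least $\eta$, except with probability $e^{-\ell}$ [8]. Since $m\ge C3^nn^2\ell$, this applies to each batch with $\eta=3^{-n}m/(2M)$. There are at most $B$ batches. With probability at least $0.99$, all of them have this property and satisfy Lemma 1.

We show that Step 2 then preserves validity. The set $E$ lies in $K^+$ and contains every batch point in $K^-$.

Fix a nonzero linear functional, with infimum $\alpha$ and supremum $\beta$ on $K^-$. By homothety, the part of $K^-$ where it is at least $\beta-(\beta-\alpha)/3$ has relative volume at least $3^{-n}$. By (4), this part has $\pi$-probability at least $\eta$, so it contains some $x\in E$. In the same way, some $x'\in E$ has value at most $\alpha+(\beta-\alpha)/3$. The value at $2x-x'$ is then at least $\beta$. As the functional was arbitrary, $K^-\subset P'$.

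On the other hand, $P'\subset2K^+-K^+$, which lies in a translate of $2(K^+-K^+)$. The Rogers–Shephard inequality $\nu(K^+-K^+)\le4^n\nu(K^+)$ [21] gives $\nu(P')\le8^{n+1}\nu(K^-)$.

The new distribution gives $K^-$ probability $\pi(K^-)\nu(P)/\nu(P')$, which lies in $[\rho',8\rho']$ by (4). So the next stage is valid, and $\rho'\ge8^{-n-2}$.

By Lemma 2(iii) and (5), the required stages cost at most

$$C8^nm\ell^5I(2^{-11}\delta)\le C32^n\ell^6I(2^{-11}\delta)$$

evaluations. They fit within the budget. ∎

### A.3 A Change of Measure

Both lower bounds use the following standard consequence of Pinsker's inequality.

**Lemma 3.** *Let $f$ be a random function and $f_0$ a fixed function. Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of $f$ and an algorithm's transcript when the answers are generated from $f$ and from $f_0$, respectively. Suppose that the answered queries $x_i$ satisfy*

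$$\mathbb E_0\sum_i\min\{1,(f(x_i)-f_0(x_i))^2/\sigma^2\}\le\eta.$$

*Then $\mathbb P(G)\le\mathbb P_0(G)+\eta+\sqrt\eta/2$ for every event $G$.*

**Proof:** Let $f'$ equal $f$ where $|f-f_0|\le\sigma$, and $f_0$ elsewhere. Let $\mathbb P'$ be the corresponding law. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P')\le\eta/2$, so the total variation distance is at most $\sqrt\eta/2$.

Let $G'$ be the event that every answered query has $|f-f_0|\le\sigma$. Then $\mathbb P_0(G')\ge1-\eta$, and $\mathbb P$ and $\mathbb P'$ agree on $G'$. Hence

$$\mathbb P(G^c)\ge\mathbb P'(G^c\cap G')\ge\mathbb P_0(G^c)-\eta-\sqrt\eta/2.\qquad∎$$

### A.4 Proof of Theorem 2

*A random objective.* Let $U(x)=\zeta\{x':x'_1\le x_1\}$. This is uniform on $[0,1]$ under $\zeta$, and preimages of intervals are convex. We say that $x$ lies in an interval when $U(x)$ does.

Fix $s_0\in(1/32,1]$, and put $s_j=32^{-j}s_0$ and $J_0=[0,s_0)$. Choose $J_{j+1}$ uniformly among the 32 equal half-open subintervals of $J_j$. Interpolate the endpoints linearly to obtain nested intervals $J(s)$ of length $s$, with $J(s_j)=J_j$ and $J(1)=[0,1)$. Define

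$$r(x)=\inf\{s:U(x)\in J(s)\},\qquad f(x)=y_{r(x)},$$

with $\inf\emptyset=1$ and $y_0=\lim_{s\downarrow0}y_s$. The function $r$ is quasiconvex and uniformly distributed. So $f$ is quasiconvex and has the prescribed quantile function.

*One scale.* Fix $j$ with $s_j\ge2^9\delta$, and condition on $J_0,\dots,J_j$. This determines $f$ outside $J_j$. A fixed point of $J_j$ lies in $J_i$ with probability $s_i/s_j$ for $i\ge j$. Hence

$$\mathbb P(r(x)<s)\le32s/s_j\qquad(0<s\le s_j).\tag{6}$$

Let $f_0$ equal $y_{s_j}$ on $J_j$ and $f$ elsewhere. The integrand in (2) is nonincreasing in $u$, so (6) gives

$$\mathbb E\min\{1,(f(x)-f_0(x))^2/\sigma^2\}\le32\,b(s_j).$$

Put $n_j=1+\lfloor2^{-11}/b(s_j)\rfloor$. If $b(s_j)=0$, take $n_j$ arbitrarily large. Stop the algorithm when it returns a point, or when it has chosen its $n_j$th query in $J_j$ and before that query is answered. Lemma 3 applies to the stopped transcript with $\eta=1/64$.

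Let $G$ be the event that one of the following happens:

- the algorithm returns a point of $S_\delta$ before choosing $n_j$ queries in $J_j$;
- it chooses $n_j$ queries in $J_j$, and more than half of them lie in $J_{j+1}$.

Under $\mathbb P_0$ the transcript is independent of the later intervals. Since $S_\delta\subset\{r<\delta\}$, (6) and Markov's inequality give $\mathbb P_0(G)\le1/16+1/16$. Therefore $\mathbb P(G)<1/4$.

*Summing the scales.* An algorithm with success probability $2/3$ both succeeds and avoids $G$ with probability at least $5/12$. In that case it makes at least $n_j/2$ queries in $J_j\setminus J_{j+1}$. These sets are disjoint for different $j$. Taking expectations,

$$B\ge c\sum_{j:\,s_j\ge2^9\delta}\frac1{b(s_j)}.$$

This holds for every $s_0$. Averaging with density $1/(s_0\ln32)$ turns the sum into $I(2^9\delta)/\ln32$. ∎

## Appendix B: Proofs for Section 4

### B.1 A Lemma on the Random Walk

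A distribution has Poincaré constant $C_P$ if $\operatorname{Var}g\le C_P\,\mathbb E|\nabla g|^2$ for all smooth $g$. We use three published facts.

**(F1)** Let $X$ be uniform on a convex body, with mean zero and identity covariance. The body contains the unit ball and lies in the ball of radius $n+1$. Each one-dimensional marginal has density at most one, and $\mathbb P(|X|>u\sqrt n)\le e^{1-u}$ [10, 18].

**(F2)** The uniform distribution on a convex body has Poincaré constant at most $C\ln(2n)$ times the largest eigenvalue of its covariance [11].

**(F3)** If $\pi$ has Poincaré constant $C_P$, then convolving both $\mu$ and $\pi$ with $N(0,h\,\mathrm{Id})$ multiplies $\chi^2(\mu\|\pi)$ by at most $(1+h/C_P)^{-1}$ [5, 12].

Let $a(x)$ be the probability that $x$ passes the test. If $\xi\in[-w,w]$ is the clipped error, then

$$a(x)=\mathbb E\,\mathbf 1\{x\in L_{t-\xi}\}.$$

Thus $a=1$ on $K^-$ and $a=0$ outside $K^+$. Let $\pi'$ have density proportional to $a$. It is a mixture of uniform distributions on convex sets between $K^-$ and $K^+$. By (4), $\pi'(K^-)\ge1/8$, so $\pi'$ satisfies (3) with level set $K^-$ and $\rho=1/8$.

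**Lemma 4.** *Suppose $0<\nu(K^+)\le8\nu(K^-)$, and let $\Sigma$ be formed from independent points with law $\pi'$. With probability at least $1-Cme^{-\ell}$, the matrix $\Sigma$ is such that a call started at $X\sim\pi'$ has these properties.*

*(i) There is an event of probability at least $1-CTe^{-\ell}$ such that the number of tests, multiplied by the indicator of this event, has expectation at most $CT$.*

*(ii) The total variation distance between $\pi'$ and the law of the output given $X$ has expectation at most $Ce^{-\ell}$.*

**Proof:** *Covariances.* Choose coordinates in which the uniform distribution on $K^+$ has mean zero and identity covariance. Consider any distribution with density at most eight times this uniform density. Its variance in each direction is at most $8$. The variance is also at least $c$, because its marginal densities are at most $8$ by (F1). This applies to $\pi'$ and to each of its uniform components.

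By (F1), all the differences $X_{2i}-X_{2i-1}$ have squared norm at most $4n\ell^2$, except with probability $Cme^{-\ell}$. Truncating at this norm changes their second moment matrix by $O(n\ell^2e^{-\ell})$. The matrix Chernoff inequality [22] puts the truncated average within a factor two of its mean, except with probability $2n\exp(-cm/(n\ell^2))\le e^{-\ell}$. So the eigenvalues of $\Sigma$ lie in $[c,C]$.

Now change coordinates so that $\Sigma$ is the identity. Each component has covariance eigenvalues at most $C$. The set $K^+$ contains a ball of radius $r\ge c$, and $\nu(K^+)\le(Cn)^n$.

*Poincaré inequality.* Write $\mathbb E_L$ for the uniform average over a set $L$. For a component $L$, Jensen's inequality gives $(\mathbb E_{K^-}g-\mathbb E_Lg)^2\le8\operatorname{Var}_Lg$. By (F2),

$$\mathbb E_L(g-\mathbb E_{K^-}g)^2\le9\operatorname{Var}_Lg\le C\ell\,\mathbb E_L|\nabla g|^2.$$

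Averaging over the components shows that $\pi'$ has Poincaré constant at most $C\ell$.

*Part (i).* Let $\psi$ be the convolution of $a$ with the density of $N(0,h\,\mathrm{Id})$. If $X\sim\pi'$, then $Z$ has density $\psi/\int a$. Given $Z$, the accepted point has the conditional law of $X$ given $Z$. So each move preserves $\pi'$, and its expected number of tests given $Z$ is $1/\psi(Z)$.

Let $D_i$ be the set of points within distance $ir/n$ of $K^+$. Convexity gives $\nu(D_i)\le(1+i/n)^n\nu(K^+)\le8e^i\int a$. Outside $D_i$, a separating halfspace gives $\psi\le\exp(-i^2r^2/(2hn^2))\le e^{-i^2\ell}$. Therefore

$$\mathbb P(Z\notin D_1)\le\sum_{i\ge1}8e^{i+1-i^2\ell}\le Ce^{-\ell},\qquad\mathbb E\frac{\mathbf 1\{Z\in D_1\}}{\psi(Z)}=\frac{\nu(D_1)}{\int a}\le8e.$$

Summing over the $T$ moves proves (i).

*Part (ii).* Let $G$ be the part of $D_1$ where the density of $Z$ is at least $e^{-\ell}/\nu(K^+)$. Then $\mathbb P(Z\notin G)\le Ce^{-\ell}$.

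Suppose $\mathbb P(Z\in G\mid X=x)\ge1/2$. Given $X=x$ and $Z\in G$, the density of $Z$ relative to its stationary law is at most $2h^{-n/2}e^\ell\nu(K^+)=e^{O(n\ell)}$. The rejection step is a Markov kernel, so it cannot increase $\chi^2$ divergence. By (F3), each later move divides the divergence by at least $1+c/(n^2\ell^2)$. After $T$ moves the conditional law is within $e^{-\ell}$ of $\pi'$ in total variation.

For every $x$, the distance in (ii) is thus at most $e^{-\ell}+2\mathbb P(Z\notin G\mid X=x)$. Taking expectations proves (ii). ∎

### B.2 Proof of Theorem 4

Consider an ideal process with two changes. The output of each call is replaced by an exact draw from the sampler's target, independent of the past and maximally coupled with the true output. The next call starts from this draw. Also, tests inside the walk are not charged to the budget.

This process has $O(B)$ stages and $O(B)$ calls per stage, and its batches consist of independent points. Lemmas 1 and 2 therefore apply.

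In Step 2, the old density is constant on $K\supset K^+$. So the passing points are independent with law exactly $\pi'$. Each draw passes with probability at least $m/(2M)$ by (4), and $16M$ draws suffice except with probability $e^{-\ell}$. The next stage is valid.

Given a sampler's parameters, each of its calls starts from a point with law $\pi'$. Take a union bound over clipping, Lemma 1, the draws in Step 2, and Lemma 4. With probability at least $0.99$, none of their exceptional events occurs and every coupling succeeds.

It remains to count evaluations. Write $I_j=I_{K_j}$ and $I=I(2^{-11}\delta)\ge1$. By Lemma 2(iii), a required stage $j$ draws at most $Cm\ell^4I_j$ points, including those of Step 2. Evaluating these points costs at most $Cm\ell^5I_j$. Since $M\ge m$, the successful batch has replication number

$$R_j\le C\ell^4I_j.$$

Sampling in stage $0$ needs no evaluations. For a required stage $j\ge1$ with no earlier failure in a batch or in Step 2, condition on the earlier batch results and the sampler's parameters. Count the evaluations inside its first $Cm\ell^4I_j$ calls, omitting any call in which the event of Lemma 4(i) fails. Their conditional expectation is at most

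$$CTR_{j-1}\,m\ell^4I_j\le Cn^4\ell^{14}I_{j-1}I_j.$$

By (5), these bounds sum to at most $Cn^4\ell^{14}I^2$. By Markov's inequality, the count is at most 100 times this with probability $0.99$. With probability at least $0.9$, the true process therefore follows the ideal one and completes all required stages within its budget. ∎

### B.3 Proof of Theorem 5

We construct a convex plateau with many possible protrusions. Each protrusion holds a well of volume roughly $1/\Lambda$ relative to the plateau. Yet any fixed point lies in at most a fraction $1/\Lambda^2$ of the wells.

For positive integers $A$ and $d$, put

$$\eta=d^{-1/(A+1)},\qquad\Gamma=\frac{4(A+1)}\eta,\qquad\omega=(2e)^A(8^A\Gamma+\ln d).$$

Choose $A$ with $2A/(A+2)>\gamma$. For this $A$ we have $\omega=O(d^{1/(A+1)})$, so we can fix $d$ with

$$d/\omega>(4d\omega)^{\gamma/2}.\tag{7}$$

Let $k$ be a large integer, and set

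$$D=2Akd,\qquad n=kd+D,\qquad\Lambda=(d/\omega)^{k/2},\qquad\lambda=\Lambda^{1/D}\in(1,2].$$

After rescaling coordinates, $S=[0,1]^{k\times d}\times[0,2]^D$. Write its points as $(z,v)$, where $z=(z_{gi})$ has $k$ groups of $d$ coordinates. The function

$$r(z)=\prod_{g,i}z_{gi}^{1/(2kd)}$$

is concave, and $r^D=\prod z_{gi}^A$. Its tangent plane at a point $z'$ with positive coordinates is

$$\tau_{z'}(z)=r(z')\Big(\frac12+\frac1{2kd}\sum_{g,i}\frac{z_{gi}}{z'_{gi}}\Big).$$

The hidden parameter is $J=(j_1,\dots,j_k)$, uniform on $\{1,\dots,d\}^k$. Define two subsets of $(0,1]^{k\times d}$:

$$U_J=\Big\{z:\ z_{gj_g}\le\eta\ \text{ and }\ \sum_i(\eta/z_{gi})^A\le\Gamma\ \text{ for every }g\Big\},$$

$$V_J=\{z':\ \tau_{z'}(z)<\lambda r(z)\text{ for some }z\in U_J\}.$$

The set $U_J$ is convex and is contained in $V_J$.

**Lemma 5.** *For every $z'$, we have $\mathbb P_J(z'\in U_J)\le\Lambda^{-2}$ and $\mathbb P_J(z'\in V_J)\le\Lambda^{-1}$.*

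**Proof:** If $z'$ lies in some $U_J$, each group has at most $\Gamma$ coordinates that are at most $\eta$. The first probability is therefore at most $(\Gamma/d)^k\le\Lambda^{-2}$.

Now suppose $z'\in V_J$, with witness $z\in U_J$. Put

$$\beta=\frac{\tau_{z'}(z)}{r(z')}\ge\frac12,\qquad u_{gi}=\frac{z_{gi}}{\beta z'_{gi}},\qquad H(u)=u-1-\ln u\ge0.$$

The definition of $\beta$ gives $\sum(u_{gi}-1)+kd(1/\beta-1)=0$. Taking logarithms in $\tau_{z'}(z)<\lambda r(z)$ then gives

$$\sum_{g,i}H(u_{gi})+kd\,H(1/\beta)=kd\ln\beta-\sum_{g,i}\ln u_{gi}<\frac{\ln\Lambda}A\le\frac{k\ln d}2.\tag{8}$$

In particular, $H(1/\beta)<1/(2e)<H(1/2)$, so $\beta<2$.

Define $\theta_{gi}=\min\{1,(\eta/z'_{gi})^A\}$. These numbers depend only on $z'$. If $u_{gi}\le4$, then $\theta_{gi}\le8^A(\eta/z_{gi})^A$. Otherwise $H(u_{gi})>1$, which by (8) happens for at most $k\ln d$ coordinates. So $\sum_{g,i}\theta_{gi}\le k(8^A\Gamma+\ln d)$. The arithmetic–geometric mean inequality gives

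$$\sum_{J'}\prod_g\theta_{gj'_g}=\prod_g\sum_i\theta_{gi}\le(8^A\Gamma+\ln d)^k.\tag{9}$$

For $i=j_g$ we have $\eta/z'_{gi}\ge u_{gi}/2\ge e^{-H(u_{gi})}/(2e)$, and the last quantity is below one. By (8),

$$\prod_g\theta_{gj_g}\ge(2e)^{-Ak}\Lambda^{-1}.$$

This holds for every $J$ with $z'\in V_J$. By (9), there are at most $\Lambda\omega^k=d^k/\Lambda$ such $J$. ∎

*The objectives.* Define

$$r_J(z)=\min\Big\{\lambda r(z),\ \inf_{z'\in(0,1]^{k\times d}\setminus V_J}\tau_{z'}(z)\Big\}.$$

This function is concave and upper semicontinuous, and it lies between $r$ and $\lambda r$. It equals $r$ outside $V_J$ and equals $\lambda r$ on $U_J$.

Let $F_J(z,v)=\|v\|_\infty-r_J(z)$, a convex function. The plateau is $K_J=\{F_J\le0\}$, and the well is $P_J=K_J\cap\{z\in U_J\}$. Both are convex. Put

$$f_J=\begin{cases}-\sigma&\text{on }P_J,\\ \sigma n\Lambda^{-1/2}\max\{F_J,0\}&\text{elsewhere.}\end{cases}$$

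Each $f_J$ satisfies Assumption 1(i). The functions differ by permutations of coordinates within groups, so they share one quantile function.

*Volumes.* Let $\mu$ make the coordinates of $z$ independent with density $(A+1)z^A$. Put $Z_0=\int r^D=(A+1)^{-kd}$. By symmetry and Lemma 5, $\mu(V_J)\le\Lambda^{-1}$ and $\mu(U_J)\le\Lambda^{-2}$. Hence

$$Z_0\le\nu(K_J)=\int r_J^D\le Z_0\big(1+\Lambda\mu(V_J)\big)\le2Z_0,\qquad\nu(P_J)=\Lambda Z_0\,\mu(U_J).$$

In each group, $\mu(z_{gj_g}\le\eta)=1/d$. Given this event, the expectation of $\sum_i(\eta/z_{gi})^A$ is at most $(A+1)(1+d\eta^A)\le\Gamma/2$. Markov's inequality gives $\mu(U_J)\ge(2d)^{-k}$. With $\delta_0=\zeta(P_J)$ and $s_1=\zeta(K_J)$, we obtain

$$\Lambda\le s_1/\delta_0\le2\Lambda(2\omega)^k,\qquad\ln(1/\delta_0)\le Cn.$$

Set $\delta=2^{11}\delta_0$. For large $k$ we have $\delta_0<\delta\le s_1$, so $y_\delta=0$ and $S_\delta=P_J$.

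*The integral.* For $\delta_0<s\le2s_1$, the well alone gives $b(s)\ge\delta_0/(2s_1)$.

For $s>2s_1$, let $\alpha>0$ be the $s$-quantile of $F_J$. Contract $\{F_J\le\alpha\}$ by the factor $1-1/(2n)$ toward the point $(\mathbf 1,0)$, where $F_J\le-1$. The image has at least half the volume and lies in $\{F_J\le\alpha-1/(2n)\}$. The $(s/2)$-quantile of $F_J$ is thus at most $\alpha-1/(2n)$, and it is positive because $s/2>s_1$. It follows that $y_s-y_{s/2}\ge\sigma/(2\sqrt\Lambda)$, and so $b(s)\ge1/(8\Lambda)$.

Combining the two ranges,

$$I(2^{-11}\delta)=I(\delta_0)\le Cn\Lambda(2\omega)^k=Cn(4d\omega)^{k/2}.\tag{10}$$

*The lower bound.* Let $f_0=\sigma n\Lambda^{-1/2}\max\{\|v\|_\infty-r(z),0\}$. We have $f_J=f_0$ unless $z\in V_J$, and $|f_J-f_0|\le\sigma n\Lambda^{-1/2}$ unless $z\in U_J$. By Lemma 5, at every point of $S$,

$$\mathbb E_J\min\{1,(f_J-f_0)^2/\sigma^2\}\le2n^2/\Lambda^2.$$

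When the answers come from $f_0$, the output lies in $P_J$ with probability at most $\Lambda^{-2}$. If $B\le\Lambda^2/(8n^2)$, Lemma 3 bounds the true success probability by $\Lambda^{-2}+1/2$, which is below $2/3$ for large $k$. Hence

$$N^*(\delta)\ge\frac{(d/\omega)^k}{8n^2}.$$

Since $A$ and $d$ are fixed, $n$ is proportional to $k$. Comparing this bound with (10) and using (7) proves the theorem. ∎

### B.4 Proof of Corollary 6

In a required stage, apply Lemma 2(ii) with $s=\zeta(K)/128$ and $u=qs$. Then $\Delta\ge\kappa$, so the stage uses $O(m/q)$ points. There are $O(\ln(2/\delta))$ required stages. The argument of Appendix B.2, with expected cost $O(TR)$ per point, gives the upper bound.

For the lower bound, take $y_s=-\kappa\lfloor\ln(1/s)/\ln(1/q)\rfloor$ for $s\ge2^{-11}q\delta$, and hold $y_s$ constant for smaller $s$. Assumption 2 holds. For $q^{j+1}<s\le q^j$,

$$s\,b(s)\le\sum_{i\ge1}q^{j+i}i^2\min\{1,\kappa^2/\sigma^2\}\le12q^{j+1}\min\{1,\kappa^2/\sigma^2\}.$$

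Each such interval contributes at least $\max\{1,\sigma^2/\kappa^2\}/(24q)$ to the integral. At least $\ln(1/\delta)/(4\ln(1/q))$ of them lie in $[2^9\delta,1]$. Theorem 2 completes the proof. ∎
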